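\documentclass[11pt]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsthm,amsmath,amssymb}

\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Pp}{\mathbb{P}}
\newcommand{\ii}{\mathrm{i}}
\newcommand{\dto}{\underset{d}{\rightarrow}}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\Cov}{Cov}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{assumption}{Assumption}
\theoremstyle{remark}
\newtheorem{example}{Example}
\newtheorem{remark}{Remark}

\title{A short proof of asymptotic normality for kernel-weighted specification tests under general distributions}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Kernel-weighted U-statistics are a standard tool for checking a parametric regression model. Kankanala and Zinde-Walsh proved that they remain asymptotically normal for a large class of regressor distributions that need not have a density. We give a short proof of their theorem in which the only limit theorem for sums that is quoted is L\'evy's continuity theorem. A single count of connected graphs with four edges bounds the error of the normal approximation, for every distribution of the regressors. The proof needs no smoothness of the kernel and no doubling assumption, and it allows smaller bandwidths. The same estimates give the null distribution and the local power of the feasible test.
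\end{abstract}

\section{Introduction}

A common way to test a parametric conditional mean is to measure, with kernel weights, whether the residuals at nearby values of the regressors are correlated \cite{zheng,hm}. The classical theory of these tests supposes that the law $F_X$ of the regressors has a regular density. Kankanala and Zinde-Walsh \cite{kz} removed this requirement and covered, among others, fractal measures, measures on subspaces and their mixtures. Their conditions are stated through the small ball probability and its mean,
\begin{equation}\label{ball}
F_h(x)=\Pp(\|X-x\|_\infty\le h),\qquad r(h)=\E[F_h(X)].
\end{equation}

Their main result \cite[Theorem 3.8]{kz} is the asymptotic normality of the underlying degenerate U-statistic. Its proof verifies the conditions of Hall's theorem \cite{hall}, which in turn rests on a martingale central limit theorem. The moments in Hall's conditions are computed by repeated multivariate integration by parts against a twice differentiable kernel. They are compared by means of a doubling assumption on $r$, and $r$ is bounded below by the differentiation theory of measures. We know of no other proof. The recent work \cite{sz} on kernel regression under general distributions also works with differentiable kernels.

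In this paper, we prove the theorem directly. The idea is to use, alongside the mean of the small ball probability, its maximum
\[
Q(h)=\sup_{x\in\R^q}F_h(x),
\]
which is L\'evy's concentration function. The probability that $l$ observations are within distance $h$ along every edge of a given connected graph is at most $r(h)Q(h)^{l-2}$. As a result, all error terms are controlled by the single number
\begin{equation}\label{eta}
\eta_n=\frac{Q(h_n)+n^{-1}}{\sqrt{r(h_n)}},
\end{equation}
and the hypotheses of \cite{kz} force $\eta_n\to0$.

Theorem \ref{main} contains \cite[Theorem 3.8]{kz}, under weaker hypotheses and with an error bound. Its proof consists of three short lemmas and a differential inequality for the characteristic function. In Theorem \ref{test}, we treat the feasible statistic under the null and under local alternatives at once, and so recover \cite[Theorems 3.9 and 3.10]{kz}.

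The individual devices are known, although we prove each in the form needed. That $r$ is doubling for every law is the ``123 theorem'' of Alon and Yuster \cite{ay} (see \cite{lm} for extensions), and the grid argument by which we obtain it is folklore in the study of correlation dimension. Bounding a kernel between two indicators is customary in distribution-free regression \cite{dw}. The differential inequality is the method of Stein and Tikhomirov \cite{stein,tikh}. Normal approximations that remove or resample one observation at a time appear in \cite{chat} and, for degenerate U-statistics, in \cite{dp,ps}. Sorting fourth moments by their graphs follows de Jong \cite{dj}. The ratio $Q/\sqrt r$ plays the role of the ratio of spectral to Frobenius norm in \cite{dj,gl}. Our contribution is the reduction of the conditions of \cite{kz} to (\ref{eta}), and the short proof that this permits.

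Section \ref{sec2} fixes the setting, Section \ref{sec3} contains the results with their complete proofs, and Section \ref{sec4} closes with some comments.

\section{Framework and assumptions}\label{sec2}

Let $X\in\R^q$ be a vector of regressors, $Y$ a scalar response and $u=Y-\E(Y|X)$. The null hypothesis $H_0$ is that $\E(Y|X)=g(X,\beta_0)$ for some value $\beta_0$ of a finite dimensional parameter. For a sample of size $n\ge2$, a kernel $K$ and a bandwidth $h_n>0$, put
\[
K_{ij}=K\Big(\frac{X_i-X_j}{h_n}\Big),\qquad
U_n=\frac1{n(n-1)}\sum_{i\ne j}u_iu_jK_{ij},\qquad H_n=u_1u_2K_{12}.
\]
With residuals $\hat u_i=Y_i-g(X_i,\hat\beta)$, the feasible statistic is $\hat\tau_n=n\hat I_n/\hat\sigma_n$, where
\[
\hat I_n=\frac1{n(n-1)}\sum_{i\ne j}\hat u_i\hat u_jK_{ij},\qquad
\hat\sigma_n^2=\frac2{n(n-1)}\sum_{i\ne j}\hat u_i^2\hat u_j^2K_{ij}^2 .
\]

\subsection{Notation}

Distances in $\R^q$ are measured in the maximum norm. The letters $c$ and $C$ stand for positive finite constants that may change from line to line. They depend only on $q$ and on the constants in Assumptions \ref{error} and \ref{kernel}. When no argument is shown, $r=r(h_n)$ and $Q=Q(h_n)$. We write $\mu_l(X)=\E(u^l|X)$, and $\asymp$ means that a ratio stays bounded away from zero and infinity.

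\subsection{Assumptions}

\begin{assumption}\label{data}
The pairs $Z_i=(u_i,X_i)$ are independent copies of $(u,X)$.
\end{assumption}

\begin{assumption}\label{error}
For some $0<b\le B<\infty$, almost surely $\E(u|X)=0$, $b\le\mu_2(X)\le B$ and $\mu_4(X)\le B$.
\end{assumption}

\begin{assumption}\label{kernel}
$K$ is measurable, $K(-x)=K(x)$, and for some $\varepsilon\in(0,1]$ and $0<\kappa_0\le\kappa_1<\infty$,
\[
\kappa_0\mathbf 1\{\|x\|_\infty\le\varepsilon\}\le K(x)\le\kappa_1\mathbf 1\{\|x\|_\infty\le1\}.
\]
\end{assumption}

Assumptions \ref{data} and \ref{error} are those of \cite{kz}. The kernels allowed there have the form $\prod_ik(x_i)$, where $k$ is non-negative, symmetric, supported on $[-1,1]$, strictly decreasing on $[0,1]$ and subject to smoothness conditions. They satisfy Assumption \ref{kernel} with $\varepsilon=1/2$, $\kappa_0=k(1/2)^q$ and $\kappa_1=k(0)^q$.

\section{Main results}\label{sec3}

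Section \ref{sec31} gives two estimates that hold for every $F_X$. Section \ref{sec32} rewrites the distributional condition of \cite{kz} in terms of $Q$. The main theorem is proved in Section \ref{sec33} and applied to the feasible test in Section \ref{sec34}.

\subsection{Bounds for moments}\label{sec31}

The first lemma determines the order of the variance.

\begin{lemma}\label{grid}
For every $F_X$, every $h>0$ and every integer $L\ge1$,
\begin{equation}\label{doubling}
0<r(Lh)\le(2L+1)^q\,r(h).
\end{equation}
Consequently, (i) $r(h)\ge r(1)(h/5)^q$ for $h\le1$, and (ii) under Assumptions \ref{data}--\ref{kernel}, $cr\le\E(H_n^2)\le Cr$.
\end{lemma}

\begin{proof}[Proof of Lemma \ref{grid}]
Note that $r(h)=\Pp(\|X_1-X_2\|_\infty\le h)$. For $z\in\mathbb Z^q$, let $p_z$ be the $F_X$-mass of the cell $h(z+[0,1)^q)$. Two points of the same cell are within distance $h$, so $r(h)\ge\sum_zp_z^2>0$. Two points within distance $Lh$ lie in cells $z$ and $z+w$ with $\|w\|_\infty\le L$. By Cauchy--Schwarz,
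\[
r(Lh)\le\sum_{\|w\|_\infty\le L}\ \sum_zp_zp_{z+w}\le(2L+1)^q\sum_zp_z^2,
\]
which proves (\ref{doubling}). Taking $L=\lceil1/h\rceil$ gives (i). For (ii), $\E(H_n^2)=\E[\mu_2(X_1)\mu_2(X_2)K_{12}^2]$ lies between $b^2\kappa_0^2\,r(\varepsilon h_n)$ and $B^2\kappa_1^2\,r$, and $r(\varepsilon h_n)\ge cr$ by (\ref{doubling}) with $L=\lceil1/\varepsilon\rceil$.
\end{proof}

An \emph{edge} is a two-element subset $\alpha=\{i,j\}$ of $\{1,\dots,n\}$. Define
\[
v_n^2=\binom n2\E(H_n^2),\qquad \xi_\alpha=\xi_{ij}=\frac{u_iu_jK_{ij}}{v_n},\qquad
W_n=\sum_\alpha\xi_\alpha=\sqrt{\frac{n-1}n}\;\frac{nU_n}{\sqrt{2\E(H_n^2)}}.
\]
Given the regressors, the errors are independent and centred. Hence a product of at most four of the $\xi_\alpha$ has mean zero whenever some index occurs in it exactly once. In particular, distinct $\xi_\alpha$ are orthogonal, while $\sum_\alpha\E(\xi_\alpha^2)=1$ by the choice of $v_n$.

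Call an ordered quadruple of edges, with repetitions allowed, \emph{connected} if its edges form a connected graph on the indices that they contain. Let
\[
\Delta_n=\sum_{(\alpha_1,\dots,\alpha_4)\ \text{connected}}\big|\E(\xi_{\alpha_1}\xi_{\alpha_2}\xi_{\alpha_3}\xi_{\alpha_4})\big|.
\]

\begin{lemma}\label{count}
Under Assumptions \ref{data}--\ref{kernel}, $\Delta_n\le C\eta_n^2$.
\end{lemma}

\begin{proof}[Proof of Lemma \ref{count}]
For any connected graph on $l\ge2$ indices,
\begin{equation}\label{tree}
\Pp\big(\|X_i-X_j\|_\infty\le h_n\text{ for every edge }\{i,j\}\text{ of the graph}\big)\le rQ^{l-2}.
\end{equation}
Indeed, keep only a spanning tree and integrate out one leaf at a time. Each leaf contributes a factor of at most $Q$, and the last edge contributes $r$.

In a non-zero term of $\Delta_n$ every index occurs at least twice, so the term involves $l\le4$ indices. Every index occurs at most four times, and $\E(|u|^j|X)\le1+B$ for $j\le4$. By (\ref{tree}), the term is therefore at most $Cv_n^{-4}rQ^{l-2}$. At most $6^4n^l$ quadruples involve exactly $l$ indices, and $v_n^4\ge cn^4r^2$ by Lemma \ref{grid}(ii). Thus
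\[
\Delta_n\le C\,\frac{n^2r+n^3rQ+n^4rQ^2}{n^4r^2}\le C\eta_n^2.\qedhere
\]
\end{proof}

\subsection{Classes of distributions}\label{sec32}

We impose one condition on $F_X$.

\begin{assumption}\label{class}
$\E[F_h(X)^3]/r(h)^2\to0$ as $h\downarrow0$.
\end{assumption}

This is Assumption 4(ii) of \cite{kz}. Their Assumption 4(i) is a doubling condition on $r$, which always holds by (\ref{doubling}).

\begin{lemma}\label{conc}
For every $F_X$ and $h>0$,
\[
16^{-q}Q(h)^4\le\E[F_h(X)^3]\le Q(h)^2r(h).
\]
Hence Assumption \ref{class} holds if and only if $Q(h)^2/r(h)\to0$ as $h\downarrow0$.
\end{lemma}

\begin{proof}[Proof of Lemma \ref{conc}]
The upper bound follows from $F_h\le Q(h)$. The cube of radius $h$ about any point $x$ is a union of $2^q$ cubes of diameter $h$. One of them, say $A$, has mass $F_X(A)\ge2^{-q}F_h(x)$. Since $F_h\ge F_X(A)$ on $A$, we get $\E[F_h(X)^3]\ge F_X(A)^4\ge16^{-q}F_h(x)^4$.
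\end{proof}

\begin{example}[The classes $\mathcal D(s)$]\label{ds}
For $s\in(0,1]$, the class $\mathcal D(s)$ of \cite{kz} consists of the laws with two properties. First, for some constant $M_0$ and all small $h$, $F_h(X)\le M_0h^{sq}$ almost surely. Second, $\E[\liminf_{h\downarrow0}h^{-sq}F_h(X)]>0$. For such a law, Fatou's lemma gives $r(h)\asymp h^{sq}$, and $\E[F_h(X)^3]=O(h^{3sq})$. So Assumption \ref{class} holds.
\end{example}

\subsection{Limit theory}\label{sec33}

Our condition on the bandwidth is
\begin{equation}\label{band}
h_n\to0,\qquad n^2r(h_n)\to\infty .
\end{equation}
By Lemma \ref{grid}(i), it holds if $h_n\to0$ and $n^2h_n^q\to\infty$. In particular, it holds under the condition $h_n\downarrow0$, $nh_n^q\uparrow\infty$ of \cite{kz}.

\begin{theorem}\label{main}
Let Assumptions \ref{data}--\ref{kernel} hold. Then, for every $F_X$, $n\ge2$ and $t\in\R$,
\begin{equation}\label{cf}
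\big|\E(e^{\ii tW_n})-e^{-t^2/2}\big|\le C(1+|t|)\,\eta_n .
\end{equation}
If Assumption \ref{class} and (\ref{band}) also hold, then
\[
\frac{nU_n}{\sqrt{2\E(H_n^2)}}\dto N(0,1).
\]
If in addition $F_X\in\mathcal D(s)$ and $2h_n^{-sq}\E(H_n^2)\to\sigma^2$, then $nh_n^{-sq/2}U_n\dto N(0,\sigma^2)$.
\end{theorem}

\begin{proof}[Proof of Theorem \ref{main}]
Let $D_j=\sum_{k\ne j}\xi_{jk}$ be the part of $W_n$ that involves $Z_j$, and let $V=\frac12\sum_jD_j^2$. Then $W_n=\frac12\sum_jD_j$ and $\E(V)=1$.

(a) Expanding the squares gives
\[
4\Var(V)=\sum_{j,j'}\ \sum_{k,l\ne j}\ \sum_{k',l'\ne j'}\Cov(\xi_{jk}\xi_{jl},\,\xi_{j'k'}\xi_{j'l'}).
\]
By independence, a covariance vanishes unless its four edges are connected. It is at most the mean of the fourfold product, because $\E(\xi_{jk}\xi_{jl})\ge0$. Each quadruple of edges arises at most four times, since there are at most two choices for each of $j$ and $j'$. Hence $\Var(V)\le\Delta_n$. Likewise $\sum_j\E(D_j^4)\le2\Delta_n$, because four edges through $j$ are connected. By Cauchy--Schwarz,
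\begin{equation}\label{two}
\E|V-1|\le\sqrt{\Delta_n},\qquad
\sum_j\E|D_j|^3\le\Big(\sum_j\E(D_j^2)\sum_j\E(D_j^4)\Big)^{1/2}\le2\sqrt{\Delta_n}.
\end{equation}

(b) Let $\varphi(t)=\E(e^{\ii tW_n})$. The variable $W_n-D_j$ is a function of $(Z_k)_{k\ne j}$, and $D_j$ has mean zero given these observations. So $\E[D_je^{\ii t(W_n-D_j)}]=0$, and
\[
\varphi'(t)=\frac\ii2\sum_j\E\big[D_je^{\ii tW_n}\big]=\frac\ii2\sum_j\E\big[D_j(1-e^{-\ii tD_j})e^{\ii tW_n}\big].
\]
Replacing $1-e^{-\ii tD_j}$ by $\ii tD_j$ turns the right side into $-t\,\E(Ve^{\ii tW_n})$. Since $|1-e^{-\ii x}-\ii x|\le x^2/2$, it follows from (\ref{two}) that
\[
|\varphi'(t)+t\varphi(t)|\le|t|\,\E|V-1|+\frac{t^2}4\sum_j\E|D_j|^3\le|t|(1+|t|)\sqrt{\Delta_n}.
\]
As $\varphi(0)=1$ and $\int_0^{|t|}xe^{(x^2-t^2)/2}dx\le1$, we obtain
\[
|\varphi(t)-e^{-t^2/2}|=\Big|\int_0^te^{(x^2-t^2)/2}\{\varphi'(x)+x\varphi(x)\}\,dx\Big|\le(1+|t|)\sqrt{\Delta_n}.
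\]
Lemma \ref{count} now gives (\ref{cf}).

(c) Under Assumption \ref{class} and (\ref{band}), Lemma \ref{conc} shows that $\eta_n\to0$. By L\'evy's continuity theorem, $W_n\dto N(0,1)$, which gives the first limit. The second follows on multiplying by the deterministic factor $\{2h_n^{-sq}\E(H_n^2)\}^{1/2}$. This factor tends to $\sigma$, and $0<\sigma<\infty$ by Lemma \ref{grid}(ii) and Example \ref{ds}.
\end{proof}

This completes the proof of \cite[Theorem 3.8]{kz}. The next two remarks are not used later.

\begin{remark}[On Hall's condition]
If one is willing to quote Hall's theorem, as \cite{kz} does, the argument is shorter still. By \cite[Theorem 1]{hall}, the first limit holds if
\[
\frac{\E(G_n^2)+n^{-1}\E(H_n^4)}{\{\E(H_n^2)\}^2}\to0,\qquad\text{where }G_n=\E[u_1u_2u_3^2K_{13}K_{23}\,|\,Z_1,Z_2].
\]
By (\ref{tree}), $\E(H_n^4)\le Cr$ and $\E(G_n^2)=\E[u_1^2u_2^2u_3^2u_4^2K_{13}K_{23}K_{14}K_{24}]\le CrQ^2$. The ratio is thus at most $C\{Q^2/r+1/(nr)\}$. Under the hypotheses of \cite{kz}, this tends to zero by Lemmas \ref{grid} and \ref{conc}.
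\end{remark}

\begin{remark}[On necessity]\label{nec}
Under Assumptions \ref{data}--\ref{kernel} and (\ref{band}), the convergence $W_n\dto N(0,1)$ implies $Q^2/r\to0$. To see this, subdivide a cube as in Lemma \ref{conc} to find a set of diameter at most $\varepsilon h_n$ and mass at least $cQ$. It follows that $r\ge cQ^2$, so that $\eta_n$ is bounded, and that $\E(K_{12}K_{23}K_{31})\ge cQ^3$.

A disconnected quadruple contributes to $\E(W_n^4)$ only if it consists of two disjoint edges, each taken twice. Thus $\E(W_n^4)\le3+\Delta_n$ is bounded, and uniform integrability gives $\E(W_n^3)\to0$. Only triangles and triple edges contribute to the third moment, so for $n\ge3$,
\[
\E(W_n^3)=n(n-1)(n-2)\,\E(\xi_{12}\xi_{23}\xi_{31})+\binom n2\E(\xi_{12}^3)\ge c\Big(\frac{Q^2}r\Big)^{3/2}-\frac C{n\sqrt r}.
\]
The last term tends to zero by (\ref{band}), and hence so does $Q^2/r$.
\end{remark}

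\subsection{Specification testing}\label{sec34}

We now pass from errors to residuals, in the sequence of models
\begin{equation}\label{alt}
Y=g(X,\beta_0)+\gamma_n\delta(X)+u .
\end{equation}
Here $\delta$ is bounded and uniformly continuous on the support of $F_X$. The null hypothesis is the case $\gamma_n=0$.

\begin{assumption}\label{model}
(i) $\|\hat\beta-\beta_0\|_2=O_\Pp(n^{-1/2})$. (ii) There is a ball about $\beta_0$ on which, for every $x$ in the support of $F_X$, the function $g(x,\cdot)$ is twice continuously differentiable with $\|\nabla_\beta g(x,\cdot)\|_2\le M(x)$ and $\|\nabla_\beta^2g(x,\cdot)\|_{\mathrm{op}}\le G(x)$. (iii) $\E[M(X)^2]<\infty$ and $\E[G(X)]<\infty$.
\end{assumption}

This is Assumption 5 of \cite{kz}, with $G\in L^{4/3}$ relaxed to $G\in L^1$. Put
\[
\gamma_n^*=n^{-1/2}r(h_n)^{-1/4},\qquad
\rho(h)=\frac{\E[\delta^2(X)F_h(X)]}{r(h)},\qquad
L_n=\frac{n\gamma_n^2\,\E[\delta^2(X_1)K_{12}]}{\sqrt{2\E(H_n^2)}}.
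\]

\begin{theorem}\label{test}
Let Assumptions \ref{data}--\ref{model}, (\ref{band}) and (\ref{alt}) hold, with $\gamma_n=O(\gamma_n^*)$. Then both $\hat\tau_n$ and $n\hat I_n/\sqrt{2\E(H_n^2)}$ are of the form $W_n+L_n+o_\Pp(1)$, where $W_n\dto N(0,1)$ and
\begin{equation}\label{shift}
c\,(\gamma_n/\gamma_n^*)^2\rho(\varepsilon h_n)\le L_n\le C\,(\gamma_n/\gamma_n^*)^2\rho(h_n).
\end{equation}
\end{theorem}

Under $H_0$ we have $L_n=0$. So $\hat\tau_n\dto N(0,1)$, and both limits in Theorem \ref{main} hold with $\hat I_n$ in place of $U_n$. This is \cite[Theorem 3.9]{kz}. By (\ref{shift}), $L_n\to0$ if $\gamma_n=o(\gamma_n^*)$ or $\lim_{h\downarrow0}\rho(h)=0$, whereas $\liminf_nL_n>0$ if $\gamma_n\asymp\gamma_n^*$ and $\liminf_{h\downarrow0}\rho(h)>0$. This is \cite[Theorem 3.10]{kz}, without their additional Assumption 6.

\begin{proof}[Proof of Theorem \ref{test}]
Assumption \ref{kernel} and Lemma \ref{grid} give (\ref{shift}), and in particular $L_n=O(1)$. Write $v=v_n\asymp n\sqrt r$ and $m=1+nQ$. Since $\eta_n\to0$, we have $1\le m=o(v)$. Also $\gamma_n^2=O(1/v)$.

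For $x,y\in\R^n$, let $\langle x,y\rangle=\sum_{i\ne j}x_iy_jK_{ij}$. Squares and absolute values of vectors are taken coordinatewise, and a function $f$ is identified with the vector $(f(X_i))_{i\le n}$. By Assumptions \ref{data}--\ref{kernel},
\begin{align}
\E\langle|f|,1+u^2\rangle&\le Cn^2\,\E\big[|f(X)|F_{h_n}(X)\big]\le C\min\{nm\|f\|_{L^1},\,v^2\|f\|_{L^\infty}\},\label{b1}\\
\E\big(\langle f,u\rangle^2\big)&\le B\sum_j\sum_{i,k\ne j}\E\big[f(X_i)^2K_{ij}K_{kj}\big]\le Cm\,\E\langle f^2,1\rangle.\label{b2}
\end{align}
In (\ref{b2}), we conditioned on the regressors, used $2f(X_i)f(X_k)\le f(X_i)^2+f(X_k)^2$, and integrated out $X_k$ when $k\ne i$.

Write $\hat u=u+d+e$, where $d=\gamma_n\delta$ and $e_i=g(X_i,\beta_0)-g(X_i,\hat\beta)$. Let $\theta=\hat\beta-\beta_0$. With probability tending to one, $\hat\beta$ lies in the ball of Assumption \ref{model}, and then Taylor's theorem gives
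\begin{equation}\label{taylor}
|e_i|\le\|\theta\|_2M(X_i),\qquad|e_i+\theta'\nabla_\beta g(X_i,\beta_0)|\le\|\theta\|_2^2\,G(X_i).
\end{equation}
Applying (\ref{b1}) to $M^2$ and to $d^2$, we get
\begin{equation}\label{size}
\langle e^2,1+u^2\rangle=O_\Pp(m),\qquad\E\langle d^2,1+u^2\rangle=O(v).
\end{equation}

(a) \emph{The numerator.} The Cauchy--Schwarz inequality $\langle x,y\rangle^2\le\langle x^2,1\rangle\langle y^2,1\rangle$, together with (\ref{b2}) and (\ref{size}), gives
\[
\langle e,e\rangle=O_\Pp(m),\qquad\langle d,e\rangle=O_\Pp(\sqrt{mv}),\qquad\langle d,u\rangle=O_\Pp(\sqrt{mv}).
\]
By (\ref{b1}) and (\ref{b2}), $\langle G,|u|\rangle=O_\Pp(nm)$, and $\langle f,u\rangle=O_\Pp(\sqrt n\,m)$ for each coordinate $f$ of $\nabla_\beta g(\cdot,\beta_0)$. So (\ref{taylor}) gives $\langle e,u\rangle=O_\Pp(m)$. Therefore $\langle\hat u,\hat u\rangle=\langle u,u\rangle+\langle d,d\rangle+o_\Pp(v)$, where $\langle u,u\rangle=2vW_n$.

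Only overlapping edges contribute to the variance of $\langle d,d\rangle$. By (\ref{tree}) and $r\le Q$, this variance is $O(\gamma_n^4(n^2r+n^3rQ))=O(m)=o(v^2)$. Uniform continuity gives $\E[\delta(X_1)\delta(X_2)K_{12}]=\E[\delta^2(X_1)K_{12}]+o(r)$, so that $\E\langle d,d\rangle=2vL_n+o(v)$. Hence
\[
\sqrt{\frac{n-1}n}\;\frac{n\hat I_n}{\sqrt{2\E(H_n^2)}}=\frac{\langle\hat u,\hat u\rangle}{2v}=W_n+L_n+o_\Pp(1).
\]

(b) \emph{The denominator.} Let $S(x,y)$ be the Euclidean norm of the array $(x_iy_jK_{ij})_{i\ne j}$, so that $\hat\sigma_n^2/\{2\E(H_n^2)\}=S(\hat u,\hat u)^2/(2v^2)$. The variable $S(u,u)^2/(2v^2)=\sum_\alpha\xi_\alpha^2$ has mean one and variance at most $\Delta_n\to0$.

Put $w=d+e$. Then $\max_iw_i^2\le2\max_id_i^2+2\|\theta\|_2^2\sum_iM(X_i)^2=O_\Pp(1)$. By (\ref{size}),
\[
S(w,u)^2+S(w,w)^2\le\kappa_1\langle w^2,u^2+w^2\rangle=O_\Pp(v).
\]
The triangle inequality gives $|S(\hat u,\hat u)-S(u,u)|\le2S(w,u)+S(w,w)=O_\Pp(\sqrt v)=o_\Pp(v)$. Thus $\hat\sigma_n^2/\{2\E(H_n^2)\}\to1$ in probability. Since $W_n+L_n=O_\Pp(1)$, both expansions follow.
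\end{proof}

\section{Discussion}\label{sec4}

The law of the regressors enters the proof of Theorem \ref{main} only through the mean $r$ and the maximum $Q$ of its small ball probability. For bandwidths satisfying (\ref{band}), the bound (\ref{cf}) and Remark \ref{nec} show that the standardized U-statistic converges to $N(0,1)$ exactly when $Q^2/r\to0$. In words, no single cube of radius $h_n$ may account for a fixed share of the close pairs of observations. For a bounded density, (\ref{band}) reduces to $h_n\to0$ and $n^2h_n^q\to\infty$, a range that is familiar for related statistics \cite{jj,robins}.

We have not revisited \cite[Theorem 3.11]{kz}, which refines the power analysis for finite mixtures when the alternatives approach the null more slowly than $\gamma_n^*$.

\end{document}
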